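# SHARP RATES FOR INEXACT NEWTON REGULARIZATION WITH CONJUGATE GRADIENTS BEYOND RANGE INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieder [*SIAM J. Numer. Anal.*, 43 (2005), pp. 604–622] proved suboptimal rates for the inexact Newton scheme `REGINN` with conjugate gradients, assuming a factorization of the derivative and a source condition of order $\kappa\in\,]\kappa_{\min},1]$. We replace the factorization by Hanke's cone condition and a range condition of fractional order $\theta\in[0,1]$. The factorization corresponds to $\theta=1$. Under a smallness condition on the initial guess, the unmodified algorithm attains the optimal order $\delta^{\kappa/(1+\kappa)}$ if $\theta>1/2$ and $0<\kappa\le\theta$, or if $\theta=1/2$ and $0<\kappa<1/2$. Counterexamples show that the order saturates at $\kappa=\theta$ and that no Hölder rate holds in general for $\theta<1/2$. Both barriers disappear if a few Newton steps are appended whose inner iteration restarts from the initial guess. Under Hanke's condition alone, with a slightly stricter choice of tolerances, $J$ such steps give the optimal order for $0<\kappa\le 2^J-1$ and source elements of any size. The assumptions are verified for the identification of a diffusion coefficient.

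**Key words.** nonlinear ill-posed problems, inexact Newton iteration, conjugate gradients, order optimality, saturation, tangential cone condition

**AMS subject classifications.** 65J20, 65J22

## 1. Introduction

We consider the ill-posed equation
$$F(x)=y^\delta,\tag{1.1}$$
where $F:\mathsf D(F)\subset X\to Y$ is a Fréchet differentiable map between real Hilbert spaces. The data satisfy $\|y-y^\delta\|\le\delta$, where $y=F(x^+)$ and $\delta$ is known. We write
$$A=F'(x^+),\qquad |A|=(A^*A)^{1/2},\qquad E(v,x)=F(v)-F(x)-F'(x)(v-x),$$
and $B\subset\mathsf D(F)$ is the open ball of radius $\rho$ about $x^+$.

Algorithm `REGINN` [15, 16] works as follows. Given $x_n$, put
$$A_n=F'(x_n),\qquad b_n=y^\delta-F(x_n),\qquad d_n=\|b_n\|.$$
The conjugate gradient method (cg-method) for the normal equation of $A_ns=b_n$ produces $s_{n,0}=0,s_{n,1},\dots$. It is stopped at the first index $m_n$ with
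$$\|b_n-A_ns_{n,m_n}\|<\mu_nd_n,\tag{1.2}$$
where $\mu_n$ is a tolerance, and then $x_{n+1}=x_n+s_{n,m_n}$. The output is $x_N$, where $N=N(\delta)$ is the first index with
$$d_N\le R\delta.\tag{1.3}$$

Rieder [16, Theorems 4.5 and 5.1] analyzed this scheme under the factorization
$$F'(v)=Q(v,x)F'(x),\qquad\|I-Q(v,x)\|\le C_Q\|v-x\|,\qquad v,x\in B,\tag{1.4}$$
and the source condition
$$x^+-x_0=|A|^\kappa w.\tag{1.5}$$
For some $\kappa_{\min}>0$, for $\kappa_{\min}<\kappa\le1$, and for small $\|w\|\,\|y-F(x_0)\|^\kappa$, he obtained the rate $\delta^{(\kappa-\kappa_{\min})/(1+\kappa)}$. The order to aim for, which cannot be improved even for linear problems, is
$$\|x^+-x_N\|\le C\,\|w\|^{1/(1+\kappa)}\delta^{\kappa/(1+\kappa)}.\tag{1.6}$$
He singled out the weakening or removal of (1.4) as the main open task.

Convergence without rates is known under weaker assumptions. Hanke [4] proved it under the cone condition
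$$\|E(v,x)\|\le C_H\|v-x\|\,\|F(v)-F(x)\|,\qquad v,x\in B;\tag{1.7}$$
see also Lechleiter and Rieder [10]. The order (1.6) was established for the Levenberg–Marquardt scheme by Hanke [5] and for four linear inner schemes by Jin [7]. Jin's hypotheses imply that the norms $\|F'(x)\,\cdot\,\|$, $x\in B$, are equivalent, so that the range of $F'(x)^*$ is invariant. Order optimality of an inexact Newton scheme with inner cg-iteration is also the subject of Neubauer [13]. We have not compared his hypotheses with ours in detail, and we do not claim (1.6) under (1.4) as the contribution of this paper.

Our aim is to find out how much range invariance `REGINN` needs. We measure it by a number $\theta\in[0,1]$:
$$\|(F'(x)-A)h\|\le C_R\|x-x^+\|\,\|Ah\|^\theta\|h\|^{1-\theta},\qquad x\in B,\ h\in X.\tag{1.8}$$
For $\theta=1$ this follows from (1.4). For $\theta=0$ it turns out to follow from (1.7). A related condition is used in Hilbert scales [7, 12], but there it is accompanied by the norm equivalence just mentioned, which we do not assume. With the parameter choices of section 2 we prove three results.

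1. Let (1.7) and (1.8) hold with $1/2\le\theta\le1$. Under a smallness condition on $x_0$, `REGINN` satisfies (1.6) for $0<\kappa\le\theta$, except possibly for $\kappa=\theta=1/2$ (Theorem 5.1).
2. This range cannot be enlarged. However smooth and small $x^+-x_0$ is, no rate $o(\delta^{\theta/(1+\theta)})$ holds in general, and for $\theta<1/2$ no Hölder rate holds in general (Theorem 6.1). In particular, the rate $\sqrt\delta$ cannot be improved under (1.4).
3. Append $J$ Newton steps in which the cg-method restarts from $x_0$, and let the safety factor $\tau$ in the tolerances be at least $2$. Then (1.7) alone yields the optimal order for $0<\kappa\le2^J-1$, for every $x_0\in B$ and every $w$ (Theorem 7.2).

The appended steps have the form introduced by Bakushinskii [1], with an inner stopping rule in the spirit of Kaltenbacher [9]. For iterations of that form with *linear* filters, Jin and Tautenhahn [8] obtained the optimal order also for $\kappa>1$. They require either a small source element or a factorization $F'(v)=F'(x)R(v,x)$ in addition to a cone-type condition.

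Sections 2 and 3 collect the assumptions and the facts on the cg-method, and section 4 examines a single Newton step. The three results are proved in sections 5, 6, and 7. Section 8 contains an application and section 9 some remarks. Two proofs are deferred to Appendices A and B.

## 2. General assumptions

Throughout we assume the tangential cone condition
$$\|E(v,x)\|\le\omega\|F(v)-F(x)\|,\qquad v,x\in B.\tag{2.1}$$
Whenever (1.7) is assumed, we take $\omega=2\rho C_H$, so that (2.1) follows. The factorization (1.4) with $C_Q\rho<1/2$ implies (1.7) with $C_H=C_Q/(2-2C_Q\rho)$. In that case $\omega$ is the constant used in [16].

The parameters are chosen as in [16, Theorem 4.5], without the restriction $\eta\Lambda<1$ imposed there. We fix $\tau>1$ and $0<\eta<1$ and require
$$0<\omega<\frac{\eta}{\eta+\tau+1},\qquad R\ge\frac{\tau(1+\omega)}{\eta-\omega(\eta+\tau+1)},\tag{2.2}$$
$$\tau\Big(\omega+\frac{(1+\omega)\delta}{d_n}\Big)\le\mu_n\le\bar\mu:=\eta-(1+\eta)\omega.\tag{2.3}$$
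Then $\omega<1/3$, $R>1$, and $\mu_n\ge\tau\omega$. The bound on $R$ is equivalent to
$$\tau(\omega R+1+\omega)\le\bar\mu R,\tag{2.4}$$
so (2.3) can be satisfied whenever $d_n>R\delta$. From (2.1) we get
$$\tfrac23\|F(x)-y\|\le\|A(x-x^+)\|\le\tfrac43\|F(x)-y\|,\qquad x\in B.\tag{2.5}$$

The letter $C$ denotes constants depending only on $\kappa,\theta,\tau,\eta,\omega,\rho,R,C_R$, and $\|A\|$. We write $e_n=x^+-x_n$, and $P_\lambda$ is the spectral projection of $|A|$ for the interval $[0,\lambda]$.

A cone condition concerns only the direction $v-x$. Comparing three points turns it into an estimate for all directions. An inequality of the type (2.7) below is an assumption in [8].

**LEMMA 2.1.** *Let $x\in B$ and $h\in X$. Under* (2.1),
$$\|Ah\|\le C\big(\|F'(x)h\|+\|F(x)-y\|\,\|h\|\big).\tag{2.6}$$
*Under* (1.7), *with $L=9C_H/2<1/\rho$,*
$$\|(F'(x)-A)h\|\le L\big(\|x-x^+\|\,\|Ah\|+\|F(x)-y\|\,\|h\|\big).\tag{2.7}$$

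*Proof.* Both claims are homogeneous in $h$. For $\|h\|<\rho$ and $v=x^++h$ we have
$$(F'(x)-A)h=E(v,x^+)-E(v,x)+E(x^+,x).$$
Put $D=\|F(x)-y\|$ and $G=\|F(v)-y\|\le\|Ah\|/(1-\omega)$. By (2.1) the right-hand side has norm at most $2\omega(G+D)$. Taking $\|h\|=\rho/2$ gives
$$\|(F'(x)-A)h\|\le\frac{2\omega}{1-\omega}\|Ah\|+\frac{4\omega}{\rho}D\|h\|.$$
Since $2\omega<1-\omega$, (2.6) follows.

For (2.7) we may assume $x\ne x^+$ and take $\|h\|=\|x-x^+\|$. Then $\|v-x\|\le2\|h\|$, and (1.7) bounds the right-hand side by $3C_H\|h\|(G+D)$. Finally, $G\le\frac32\|Ah\|$. ∎

## 3. The method of conjugate gradients: Preliminaries

Let $T\in\mathcal L(X,Y)$ and $b\in Y$. Denote by $s_0=0,s_1,\dots$ the cg-iterates for $T^*Ts=T^*b$, and let $r_j=b-Ts_j$. We use the following standard facts [3, Chapter 7].

The element $Ts_j$ is the orthogonal projection of $b$ onto the image under $T$ of the $j$th Krylov space. Hence
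$$\|Ts_j\|\le\|b\|,\qquad\|r_j\|\le\|b\|,\qquad\langle r_i,r_j\rangle=\|r_i\|^2\quad\text{for }j\le i.\tag{3.1}$$
The norms $\|r_j\|$ decrease to the distance of $b$ from $\mathsf R(T)$. Until the method terminates, we have $s_{j+1}=s_j+\alpha_jp_j$, $p_0=T^*r_0$, and $p_j=T^*r_j+\beta_jp_{j-1}$ with positive $\alpha_j,\beta_j$. Therefore
$$s_i=\sum_{j<i}c_{ij}T^*r_j,\qquad0\le c_{ij}\le c_{i+1,j}.\tag{3.2}$$
We set $c_{ij}=0$ for $j\ge i$ and call $\sum_jc_{ij}$ the *time* of $s_i$. It is the value at zero of the cg filter polynomial.

The next lemma is proved in Appendix A. It is a variant of the monotonicity argument of Hanke [4]. The last step is handled by interpolating between consecutive iterates, a device also used in [6].

**LEMMA 3.1.** *Let $\tau>1$, $\varepsilon>0$, $m\ge1$, and $\|r_j\|\ge\varepsilon$ for $j<m$. Let $t$ be the time of $s_m$. Every $z\in X$ with $\|b-Tz\|\le\varepsilon/\tau$ satisfies*
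$$t\,\varepsilon^2\le K_\tau\|z\|^2\qquad\text{and}\qquad\|z-s_i\|\le K_\tau\|z\|,\quad i\le m,$$
*where $K_\tau=2(1-\tau^{-2})^{-1}(1-\tau^{-1})^{-2}$. If $\tau\ge2$, then $\|z-s_i\|\le\|z\|$ for $i\le m$.*

In section 7 we also need the order optimality of the cg-method for linear problems.

**LEMMA 3.2** (Nemirovskii [11]; see [3, Theorem 7.12] and its proof). *For $\nu>0$ and $\tau'>1$ there is a constant $C_{\nu,\tau'}$, independent of $T$, with the following property. If $\xi=|T|^\nu u$ and $\|b-T\xi\|\le\varepsilon/\tau'$, then the first cg-iterate $s$ with $\|b-Ts\|\le\varepsilon$ satisfies*
$$\|\xi-s\|\le C_{\nu,\tau'}\|u\|^{1/(1+\nu)}\varepsilon^{\nu/(1+\nu)}.$$

## 4. A single Newton step

In this section we suppose that $x_n\in B$ and $d_n>R\delta$. Then $\|F(x_n)-y\|\le2d_n$ and, by (2.5), $\|Ae_n\|\le3d_n$. The last assertion of the following lemma is [16, Lemma 4.2].

**LEMMA 4.1.** *We have $\|b_n-A_ne_n\|\le\mu_nd_n/\tau$, the inner iteration terminates, and*
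$$\|e_n-s_{n,j}\|\le K_\tau\|e_n\|,\qquad j\le m_n.$$
*For $\tau\ge2$ the factor $K_\tau$ can be omitted. If $x_{n+1}\in B$, then $d_{n+1}\le\eta d_n$.*

*Proof.* Since $b_n-A_ne_n=y^\delta-y+E(x^+,x_n)$, its norm is at most $\delta+\omega(d_n+\delta)\le\mu_nd_n/\tau$. Thus $m_n$ exists, and Lemma 3.1 applies with $z=e_n$ and $\varepsilon=\mu_nd_n$. If $x_{n+1}\in B$, then (1.2) and (2.1) give
$$d_{n+1}\le\mu_nd_n+\omega(d_{n+1}+d_n).$$
It remains to note that $\bar\mu+\omega=\eta(1-\omega)$. ∎

Let $t_n$ be the time of $s_{n,m_n}$. We show that $t_n$ and the part $P_\lambda e_n$ of the error control each other.

### 4.1. Bounding $t_n$

**LEMMA 4.2.** *Assume* (1.7). *There are constants $c_0,K>0$ such that, for every $\lambda>0$,*
$$(\lambda+d_n)\|P_\lambda e_n\|\le c_0d_n\quad\Longrightarrow\quad t_n\le K\lambda^{-2}.$$

*Proof.* Let $z=(I-P_\lambda)e_n$. Then $\|z\|\le\|Ae_n\|/\lambda\le3d_n/\lambda$. By (2.7),
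$$\|A_nP_\lambda e_n\|\le2(\lambda+Ld_n)\|P_\lambda e_n\|\le2(1+L)c_0d_n.$$
Define $c_0$ by $2(1+L)c_0=\tau\omega(\tau^{-1/2}-\tau^{-1})$. As $\mu_n\ge\tau\omega$, Lemma 4.1 yields $\|b_n-A_nz\|\le\mu_nd_n/\sqrt\tau$. Lemma 3.1, with $\sqrt\tau$ in place of $\tau$, now gives $t_n(\tau\omega d_n)^2\le9K_{\sqrt\tau}\,d_n^2\lambda^{-2}$. ∎

### 4.2. Bounding $\|P_\lambda e_{n+1}\|$

**LEMMA 4.3.** *Assume* (1.7) *and* (1.8). *For every $\lambda>0$,*
$$\|P_\lambda e_{n+1}\|\le\exp(\lambda^2t_n)\big(\|P_\lambda e_n\|+t_nG_n\big),$$
*where*
$$G_n=\lambda\delta+Cd_n\big(\lambda\|e_n\|+\min\{d_n,\lambda^\theta\|e_n\|\}\big).$$

*Proof.* Write $P=P_\lambda$, $m=m_n$, $s_j=s_{n,j}$, and $r_j=b_n-A_ns_j$. Then
$$r_j=A(e_n-s_j)+\xi_j,\qquad\xi_j=y^\delta-y-E(x_n,x^+)-(A_n-A)s_j.$$
Lemma 4.1 gives $\|s_j\|\le C\|e_n\|\le C\rho$. By (3.1) and (2.6) we obtain $\|As_j\|\le Cd_n$. Hence (1.7) and (2.7) imply
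$$\|\xi_j\|\le\delta+C\|e_n\|d_n.$$
Moreover, (2.7) and (1.8) show that
$$\|(A_n-A)P\|\le\min\big\{L(\lambda\|e_n\|+2d_n),\ C_R\lambda^\theta\|e_n\|\big\}.$$
Put $u_j=\|P(e_n-s_j)\|$. From the identity
$$PA_n^*r_j=A^*AP(e_n-s_j)+PA^*\xi_j+P(A_n-A)^*r_j$$
and $\|r_j\|\le d_n$ we conclude that $\|PA_n^*r_j\|\le\lambda^2u_j+G_n$. By (3.2),
$$u_i\le u_0+t_nG_n+\lambda^2\sum_{j<i}c_{mj}u_j,\qquad i\le m.$$
The discrete Gronwall inequality gives $u_m\le(u_0+t_nG_n)\prod_{j<m}(1+\lambda^2c_{mj})$. The product is at most $\exp(\lambda^2t_n)$. ∎

All spectral projections here belong to the fixed operator $A$. The cg-polynomials of different operators are never compared, which is why no range invariance is needed.

## 5. Termination and convergence with rates

**THEOREM 5.1.** *Assume* (1.7), (1.8), (2.2), *and* (2.3). *Let*
$$\tfrac12\le\theta\le1,\qquad0<\kappa\le\theta,\qquad(\kappa,\theta)\ne(\tfrac12,\tfrac12),\qquad\beta:=\frac{\kappa\,(2-1/\theta)}{1+\kappa}.$$
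*There are constants $\chi_*>0$ and $C$ with the following property. Suppose that $x_0\in B$ satisfies* (1.5), *that $F(x_0)\ne y$, and that*
$$\|w\|^{1-\beta}\|y-F(x_0)\|^\beta\le\chi_*.\tag{5.1}$$
*Then there is a $\bar\delta>0$ such that, for $0<\delta\le\bar\delta$, all iterates are well defined and lie in $B$, `REGINN` stops after $N\le\lceil\log_{1/\eta}(d_0/(R\delta))\rceil$ steps, and*
$$\|x^+-x_N\|\le C\,\|w\|^{1/(1+\kappa)}\delta^{\kappa/(1+\kappa)}.$$
*For $\delta=0$ every iterate satisfies $d_n\le\eta^nd_0$ and $\|e_n\|\le C\|w\|^{1/(1+\kappa)}d_n^{\kappa/(1+\kappa)}$.*

For $\theta=1$, condition (5.1) asks that $\|w\|\,\|y-F(x_0)\|^\kappa$ be small, as in [16].

*Proof.* Put $M=\|w\|$, $c_1=\min\{c_0/2,1\}$, and $K_1=K/(1-\eta)$, with $c_0$ and $K$ from Lemma 4.2. Choose $\gamma\in\,]0,1]$ and $R_1\ge R$ such that
$$\exp(K_1)\,\gamma\le c_1/3,\qquad\exp(K_1)\,K_1/R_1\le c_1/3.\tag{5.2}$$
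Let $n_1=\lceil\log_{1/\eta}(R_1/R)\rceil$ and $\bar\delta=\|y-F(x_0)\|/(2R_1)$. We use the quantities
$$D_n=\max\{d_n,R_1\delta\},\qquad\lambda_n=(D_n/M)^{1/(1+\kappa)},$$
$$a_n=D_n/\lambda_n=M\lambda_n^\kappa,\qquad\chi_n=M\lambda_n^{\kappa(2-1/\theta)}.$$
By (2.5) we have $D_0\le2\|y-F(x_0)\|\le3\|A\|^{1+\kappa}M$. Hence $\lambda_0\le3\|A\|$, $\chi_0\le2\chi_*$, and $a_0=\chi_0\lambda_0^{\kappa(1/\theta-1)}\le C\chi_*$. We take $\chi_*$ so small that
$$a_0\le\gamma,\qquad4K_\tau^{n_1+1}a_0/\gamma<\rho.\tag{5.3}$$
One more restriction on $\chi_*$ appears below.

Let $n_*$ be the first index with $d_n\le R_1\delta$. We prove by induction that, for $n\le n_*$, the iterate $x_n$ exists, lies in $B$, and satisfies
$$\|P_{\gamma\lambda_n}e_n\|\le c_1a_n/\gamma.\tag{5.4}$$
Since $\|Ae_n\|\le3D_n$, (5.4) implies
$$\|e_n\|\le4a_n/\gamma.\tag{5.5}$$
If $n<n_*$, then $D_n=d_n$, and (5.4) together with $a_n\le a_0\le\gamma$ gives $(\gamma\lambda_n+d_n)\|P_{\gamma\lambda_n}e_n\|\le2c_1d_n$. Lemma 4.2 then yields
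$$t_n\le K(\gamma\lambda_n)^{-2}.\tag{5.6}$$

Now let $n\le n_*$, and assume the claim for all $k<n$. For $n=0$ the sums below are empty. For $n\ge1$, Lemma 4.1, (5.5), and (5.3) show that $x_n$ exists and lies in $B$. Furthermore, $d_{k+1}\le\eta d_k$ for $k<n$, and $D_n\le d_{n-1}$. As $\kappa\le1$, it follows that $(\lambda_n/\lambda_k)^2\le\eta^{n-1-k}$ for $k<n$.

Put $\lambda=\gamma\lambda_n$. By (5.6) we have $\lambda^2\sum_{k<n}t_k\le K_1$. Applying Lemma 4.3 for $k=0,\dots,n-1$ and using $\|P_\lambda e_0\|\le M\lambda^\kappa$, we find
$$\|P_\lambda e_n\|\le\exp(K_1)\big(M\lambda^\kappa+K_1\delta/\lambda+CS\big),\tag{5.7}$$
$$S=\sum_{k<n}t_kd_k\big(\lambda\|e_k\|+\min\{d_k,\lambda^\theta\|e_k\|\}\big).$$

We estimate $S$. By (5.6), $t_kd_k\le K\gamma^{-2}a_k/\lambda_k$. Also $d_k=a_k\lambda_k$ and $\lambda_n\le\min\{\lambda_k,C\lambda_n^\theta\}$. With (5.5) and $q_k:=\lambda_n^\theta/\lambda_k$ this gives
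$$S\le C\gamma^{-3}\sum_{k<n}a_k^2\min\{1,q_k\}=C\gamma^{-3}a_n\sum_{k<n}\chi_k\min\{q_k^{-\kappa/\theta},\,q_k^{1-\kappa/\theta}\},$$
where we used the identity $a_k^2q_k^{\kappa/\theta}=a_n\chi_k$. There are two cases.

- If $\theta>1/2$, the $\chi_k$ decrease geometrically. The minimum is at most $1$ because $\kappa\le\theta$.
- If $\theta=1/2$, then $\chi_k=\chi_0$ and $0<\kappa/\theta<1$. The $q_k$ increase geometrically, so the terms with $q_k\le1$ and those with $q_k>1$ are each dominated by a geometric series.

In both cases $S\le C\gamma^{-3}\chi_0a_n$. Since $M\lambda^\kappa=\gamma^\kappa a_n$ and $\delta/\lambda\le a_n/(R_1\gamma)$, (5.7) becomes
$$\|P_\lambda e_n\|\le\exp(K_1)\Big(\gamma^{1+\kappa}+\frac{K_1}{R_1}+\frac{C\chi_*}{\gamma^2}\Big)\frac{a_n}{\gamma}.$$
By (5.2), this proves (5.4) if $\chi_*$ is so small that $\exp(K_1)C\chi_*\gamma^{-2}\le c_1/3$. The induction is complete.

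For $\delta>0$ the index $n_*$ is finite and $D_{n_*}=R_1\delta$. Thus
$$\|e_{n_*}\|\le4\gamma^{-1}M^{1/(1+\kappa)}(R_1\delta)^{\kappa/(1+\kappa)}\le4a_0/\gamma.$$
Each further step multiplies the error by at most $K_\tau$. By (5.3) the next $n_1$ iterates, as far as they are computed, stay in $B$. Each of these steps therefore reduces $d_n$ by the factor $\eta$, and (1.3) holds after at most $n_1$ of them. Hence $\|e_N\|\le K_\tau^{n_1}\|e_{n_*}\|$, which is the asserted estimate. The bound on $N$ follows from $d_n\le\eta^nd_0$.

For $\delta=0$, (5.5) is the assertion as long as $d_n>0$. If $d_n=0$, the induction step works with any $D_n\in\,]0,d_{n-1}]$ and gives $e_n=0$. ∎

## 6. Sharpness

We now show that neither $\kappa\le\theta$ nor $\theta\ge1/2$ can be relaxed. In the examples, each Newton step removes the error in one singular direction of $A$ and creates a new error in the next one.

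**THEOREM 6.1.** *Let $\omega,\tau,\eta,R$ satisfy* (2.2), *and let $\rho=\omega/6$, $0<\alpha<\rho$, and $0\le\theta\le1$. In each of the cases* (a) *and* (b) *below there exist*

- *a map $F:B\subset\ell^2\to\ell^2$ with $x^+=0$ that satisfies* (1.7) *with $C_H=3$ and* (1.8) *with an absolute constant $C_R$, and for which $A$ is compact and injective with $\|A\|=1/2$,*
- *an $x_0\in B$ that satisfies* (1.5) *for every $\kappa>0$, with $\|w\|=2^\kappa\alpha$,*
- *noise levels $\delta_k\to0$,*

*such that the stated conclusion holds for the data $y^{\delta_k}=y$ and all tolerances obeying* (2.3).

(a) *Given a positive function $\psi$ with $\psi(\delta)=o(\delta^{\theta/(1+\theta)})$ as $\delta\to0$, we have $\|x^+-x_{N(\delta_k)}\|/\psi(\delta_k)\to\infty$. For $\theta=1$ the map $F$ also satisfies* (1.4).

(b) *If $0<\theta<1/2$, then $\|x^+-x_{N(\delta_k)}\|/\delta_k^{\,p}\to\infty$ for every $p>0$.*

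*Proof.* Let $v_0,v_1,\dots$ be the unit vectors of $\ell^2$. Let $\sigma_0=1/2$ and $0<\sigma_{k+1}\le\sigma_k/2$, and put
$$g_k=\min\{1,\sigma_{k+1}^\theta/\sigma_k\}.$$
With numbers $c_k\in[0,1]$ to be chosen, define for $x=(\xi_k)\in B$
$$F(x)_k=\frac{\sigma_k\xi_k}{\ell_k(x)},\qquad\ell_k(x)=1+c_k\xi_k+g_k\xi_{k+1}.$$

*Step 1: the nonlinearity conditions.* As $\rho<1/18$, we have $|\ell_k-1|<0.08$ on $B$. The derivative is
$$(F'(x)h)_k=\sigma_k\,\frac{(1+g_k\xi_{k+1})h_k-g_k\xi_kh_{k+1}}{\ell_k(x)^2},\tag{6.1}$$
so $A=\operatorname{diag}(\sigma_k)$. A direct computation gives
$$E(v,x)_k=\frac{\ell_k(x)-\ell_k(v)}{\ell_k(x)}\,\big(F(v)_k-F(x)_k\big).$$
This proves (1.7) with $C_H=3$.

The functions $(1+g_k\xi_{k+1})/\ell_k^2$ and $\xi_k/\ell_k^2$ are Lipschitz on $B$ with an absolute constant. Since $\sigma_k\le\sigma_k^\theta$ and $\sigma_kg_k\le\sigma_{k+1}^\theta$, we obtain
$$\|(F'(v)-F'(x))h\|\le C_R\|v-x\|\,\|A^\theta h\|\le C_R\|v-x\|\,\|Ah\|^\theta\|h\|^{1-\theta}.$$
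In particular, (1.8) holds.

For $\theta=1$, (6.1) also gives $\|(F'(x)-A)h\|\le\frac12\|Ah\|$. Therefore $F'(x)h\mapsto(F'(v)-F'(x))h$ extends to an operator of norm at most $2C_R\|v-x\|$. This is (1.4).

*Step 2: the iterates.* Put $\alpha_0=\alpha$, $\alpha_{k+1}=g_k\alpha_k^2$, and $x_0=\alpha v_0$. The source condition holds as stated. We choose the $c_k$ such that $x_k=\alpha_kv_k$ for all $k$.

Suppose that $x_k=\alpha_kv_k$, and abbreviate
$$\ell=1+c_k\alpha_k,\qquad\mu=g_k\alpha_k,\qquad\epsilon=\sigma_{k+1}/\sigma_k,\qquad u=v_k-\mu v_{k+1}.$$
By (6.1),
$$b_k=-\sigma_k\alpha_k\ell^{-1}v_k,\qquad A_k^*v_k=\sigma_k\ell^{-2}u,\qquad A_ku=\sigma_k\ell^{-2}(1+\mu^2)v_k-\mu\sigma_{k+1}v_{k+1}.$$
The first cg-iterate minimizes the residual over the span of $u$. Hence
$$s_{k,1}=-\alpha_k\,\Phi\,u,\qquad\Phi=\frac{\ell\,(1+\mu^2)}{(1+\mu^2)^2+\mu^2\epsilon^2\ell^4}.$$
For $c_k=0$ we have $\Phi<1$. For $c_k=1$ we have
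$$\Phi\ge\frac{1+\alpha_k}{1+\alpha_k^2\,(1+(1+\alpha_k)^4)}>1,$$
because $\alpha_k<1/18$. So there is a $c_k\in[0,1]$ with $\Phi=1$, and we fix it. It depends only on $\alpha_k$, $g_k$, and $\epsilon$.

The relative residual of $s_{k,1}$ is the sine of the angle between the lines spanned by $v_k$ and $A_ku$. It is at most $\mu\epsilon\ell^2\le2\alpha<\tau\omega\le\mu_k$. Thus $m_k=1$ and
$$x_{k+1}=\alpha_kv_k-\alpha_ku=\alpha_{k+1}v_{k+1}.$$

The defects $d_k=\sigma_k\alpha_k/(1+c_k\alpha_k)$ decrease strictly. For $\delta_k:=d_k/R$ we therefore have
$$N(\delta_k)=k,\qquad\|x^+-x_{N(\delta_k)}\|=\alpha_k,\qquad\delta_k\le\sigma_k\alpha_k.\tag{6.2}$$

*Step 3: choice of the $\sigma_k$.* For (b) take $\sigma_{k+1}=\sigma_k^{1/\theta}$. Then $g_k=1$, $\alpha_k=\alpha^{2^k}$, and $\delta_k\le2^{-\theta^{-k}}$. Since $1/\theta>2$, the claim follows from (6.2).

For (a) we choose $\sigma_{k+1}$ recursively. If it is small enough, then $\alpha_{k+1}=H_k\sigma_{k+1}^\theta$, where $H_k=\alpha_k^2/\sigma_k$ for $\theta>0$ and $H_k=\alpha_k^2$ for $\theta=0$. By (6.2),
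$$\alpha_{k+1}\ge H_k^{1/(1+\theta)}\,\delta_{k+1}^{\theta/(1+\theta)}.$$
The number $H_k$ does not depend on $\sigma_{k+1}$. We may therefore take $\sigma_{k+1}$ so small that also
$$(k+1)\,\psi(\delta)\le H_k^{1/(1+\theta)}\delta^{\theta/(1+\theta)}\qquad\text{for }0<\delta\le\sigma_{k+1}.$$
Then $\alpha_{k+1}\ge(k+1)\psi(\delta_{k+1})$. ∎

The map $F$ depends on $\alpha$, but the constants in the assumptions do not. So no smallness condition like (5.1) excludes these examples. The case $\theta=0$ of (a) shows that under (1.7) alone `REGINN` can converge arbitrarily slowly, even if $x^+-x_0$ is a singular vector of $A$.

## 7. Restarting the inner iteration

In section 6 the rate is spoiled by errors that earlier Newton steps leave behind. These errors can be discarded by restarting from $x_0$.

Let $\varepsilon=\bar\mu R\delta$ and $z_0=x_N$. For $j=0,\dots,J-1$, apply the cg-method with starting guess zero to
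$$F'(z_j)\,s=y^\delta-F(z_j)+F'(z_j)(z_j-x_0).\tag{7.1}$$
Stop at the first iterate $s$, possibly $s=0$, whose residual is at most $\varepsilon$, and set $z_{j+1}=x_0+s$. This is a Newton step at $z_j$ whose inner iteration starts from $x_0-z_j$ instead of zero.

To analyze it, we transfer the source condition from $A$ to $F'(z_j)$. The proof is in Appendix B.

**LEMMA 7.1.** *Let* (1.5) *hold with $M=\|w\|$, and let $z\in B$ satisfy $\|y^\delta-F(z)\|\le R\delta$. Let $Q_\lambda$ be the spectral projection of $|F'(z)|$ for $[0,\lambda]$. Then $\|Q_\lambda e_0\|\le\varphi(\lambda)$ for all $\lambda>0$, where*
$$\varphi(\lambda)=\begin{cases}CM(\lambda+\delta)^\kappa&\text{if }0<\kappa\le1,\\[2pt] CM\big(\lambda^\kappa+\|x^+-z\|\,\lambda+\delta\big)&\text{if }\kappa>1\text{ and (1.7) holds.}\end{cases}$$

**THEOREM 7.2.** *Assume* (2.1), (2.2), *and* (2.3) *with $\tau\ge2$. Let $x_0\in B$ satisfy* (1.5) *with any $\kappa>0$ and $w\ne0$. For $\delta>0$, `REGINN` terminates, all $z_j$ are well defined and lie in $B$, and $\|y^\delta-F(z_j)\|\le R\delta$. Moreover, there are constants $C$ and $\bar\delta>0$, independent of $J\ge1$, such that the following holds for $0<\delta\le\bar\delta$.*

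(a) *If $\kappa\le1$, then*
$$\|x^+-z_J\|\le C\,\|w\|^{1/(1+\kappa)}\delta^{\kappa/(1+\kappa)}.$$

(b) *If $\kappa>1$ and* (1.7) *holds, then*
$$\|x^+-z_J\|\le C\Big(\|w\|^{1/(1+\kappa)}\delta^{\kappa/(1+\kappa)}+(\|w\|\,\delta)^{1-2^{-J}}\Big).$$

*Thus, under* (1.7), *the error is $O(\delta^{\kappa/(1+\kappa)})$ for $0<\kappa\le2^J-1$. It is of this order for every $\kappa>0$ if $J=J(\delta)\to\infty$ as $\delta\to0$, however slowly.*

*Proof.* By Lemma 4.1 the errors $\|e_n\|$ do not increase and $d_{n+1}\le\eta d_n$. So `REGINN` terminates with $z_0\in B$.

Suppose that $z_j\in B$ has defect at most $R\delta$. Put $T=F'(z_j)$, and let $b$ be the right-hand side of (7.1). Then $b-Te_0=y^\delta-y+E(x^+,z_j)$, and (2.4) gives
$$\|b-Te_0\|\le\delta+\omega(R+1)\delta\le\varepsilon/\tau\le\varepsilon/2.\tag{7.2}$$
Hence the inner iteration stops. By Lemma 3.1, $\|x^+-z_{j+1}\|=\|e_0-s\|\le\|e_0\|<\rho$. From $y^\delta-F(z_{j+1})=b-Ts-E(z_{j+1},z_j)$ we get
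$$(1-\omega)\|y^\delta-F(z_{j+1})\|\le(\bar\mu+\omega)R\delta=(1-\omega)\eta R\delta.$$
This proves the first assertion.

Next, take $\varphi$ and $Q_\lambda$ from Lemma 7.1 with $z=z_j$. We claim that
$$\lambda\varphi(\lambda)\le\varepsilon/4\quad\Longrightarrow\quad\|x^+-z_{j+1}\|\le C\delta/\lambda.\tag{7.3}$$
Let $\xi=(I-Q_\lambda)e_0$ and $\nu=\kappa+1$. By (7.2), $\|b-T\xi\|\le\varepsilon/2+\lambda\varphi(\lambda)\le3\varepsilon/4$. In both cases of Lemma 7.1 we have $\varphi(2^i\lambda)\le2^{i\kappa}\varphi(\lambda)$ for $i\ge0$. A dyadic decomposition of the spectrum therefore shows that $\xi=|T|^\nu u$ with
$$\|u\|\le\sum_{i\ge0}(2^i\lambda)^{-\nu}\varphi(2^{i+1}\lambda)\le2^{\kappa+1}\lambda^{-\nu}\varphi(\lambda)\le2^{\kappa}\varepsilon\lambda^{-\nu-1}.$$
Lemma 3.2 with $\tau'=4/3$ gives $\|\xi-s\|\le C\varepsilon/\lambda$. Together with $\|e_0-\xi\|\le\varphi(\lambda)\le\varepsilon/(4\lambda)$, this proves (7.3).

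(a) Take $\lambda=c\,(\delta/M)^{1/(1+\kappa)}$ with a small constant $c>0$. For small $\delta$ we have $\delta\le\lambda$, so that $\lambda\varphi(\lambda)\le Cc\,\delta\le\varepsilon/4$. Now apply (7.3).

(b) Put $\zeta_j=\|x^+-z_j\|$ and $a=M^{1/(1+\kappa)}\delta^{\kappa/(1+\kappa)}$. Take
$$\lambda=c\min\big\{(\delta/M)^{1/(1+\kappa)},\ (\delta/(M\zeta_j))^{1/2}\big\}.$$
If $\delta$ is so small that $M^\kappa\delta\le1$, then again $\lambda\varphi(\lambda)\le Cc\,\delta\le\varepsilon/4$ for a small constant $c$. By (7.3) there is a constant $C_1\ge1$ such that
$$\zeta_{j+1}\le\max\{C_1a,\ (\Gamma\zeta_j)^{1/2}\},\qquad\Gamma=C_1^2M\delta.$$
For small $\delta$ we have $\Gamma\le C_1a$. Since $\zeta_0<\rho$, induction gives
$$\zeta_J\le\max\big\{C_1a,\ \Gamma^{1-2^{-J}}\rho^{2^{-J}}\big\},$$
which is (b). Finally, $1-2^{-J}\ge\kappa/(1+\kappa)$ exactly when $\kappa\le2^J-1$. ∎

The proof uses only that $z_0\in B$ fits the data. It does not require $z_0$ to be close to $x^+$.

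## 8. An example

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain, and let $f\in C^\infty(\overline\Omega)$ be strictly positive on $\overline\Omega$. We wish to identify the coefficient $a$ in
$$\mathcal L_au:=-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,$$
from $u=u(a)\in Y=L^2(\Omega)$. The boundary values of $a$ are assumed to be known.

Fix an integer $p\ge3$ and an exact coefficient $a^+\in H^p(\Omega)$ with $\min_{\overline\Omega}a^+>0$. The unknown ranges over $a^++X$, where $X=H^p(\Omega)\cap H_0^1(\Omega)$, and $F(a)=u(a)$.

**PROPOSITION 8.1.** *On a sufficiently small ball about $a^+$, the map $F$ satisfies* (1.7) *and* (1.8) *with $\theta=(p-1)/(p+1)$.*

*Proof.* Note that $H^p\subset C^1(\overline\Omega)$. By elliptic regularity, $\mathcal L_a:H^{k+1}\cap H_0^1\to H^{k-1}$ is an isomorphism for $0\le k\le p$, and its inverse depends smoothly on $a$ near $a^+$. In particular, $a\mapsto u(a)$ is smooth with values in $H^{p+1}$. We have
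$$F'(a)h=\mathcal L_a^{-1}\nabla\cdot(h\nabla u(a)),\qquad E(a+h,a)=\mathcal L_a^{-1}\nabla\cdot\big(h\nabla(u(a+h)-u(a))\big).$$
For $g\in L^2$, two integrations by parts give
$$\langle E(a+h,a),g\rangle=\big\langle u(a+h)-u(a),\ \nabla\cdot(h\nabla\mathcal L_a^{-1}g)\big\rangle.$$
Since $\|\nabla\cdot(h\nabla\mathcal L_a^{-1}g)\|_{L^2}\le C\|h\|_X\|g\|_{L^2}$, (1.7) follows. This is the kind of argument used in [4].

The maps $a\mapsto\mathcal L_a^{-1}\in\mathcal L(H^{-1},H_0^1)$ and $a\mapsto\nabla u(a)\in L^\infty$ are locally Lipschitz. Therefore
$$\|(F'(a)-A)h\|_{L^2}\le C\|a-a^+\|_X\|h\|_{L^2}.\tag{8.1}$$
To bound $\|h\|_{L^2}$ we use a known testing argument; cf. [14]. With $k=h/a^+\in H_0^1$ and $u^+=u(a^+)$,
$$\int_\Omega k\,\nabla\cdot(h\nabla u^+)=-\frac12\int_\Omega a^+\nabla u^+\cdot\nabla(k^2)=-\frac12\int_\Omega fk^2.$$
Hence $\|h\|_{L^2}\le C\|\mathcal L_{a^+}Ah\|_{L^2}\le C\|Ah\|_{H^2}$. Interpolation between $L^2$ and $H^{p+1}$, together with $\|Ah\|_{H^{p+1}}\le C\|h\|_X$, gives
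$$\|h\|_{L^2}\le C\|Ah\|_{L^2}^\theta\|h\|_X^{1-\theta}.$$
Inserting this into (8.1) proves (1.8). ∎

The bound on $\omega$ in (2.2) holds once $\rho$ is small. Theorem 5.1 then applies for $0<\kappa\le(p-1)/(p+1)$ if $p\ge4$, and for $0<\kappa<1/2$ if $p=3$. Theorem 7.2 applies for every $\kappa>0$. The factorization (1.4) is not needed.

## 9. Concluding remarks

Under Hanke's condition (1.7), Theorems 5.1 and 6.1 decide for which pairs $(\kappa,\theta)$ the assumption (1.8) guarantees the optimal order of `REGINN` for small initial errors. The only pair left open is $\kappa=\theta=1/2$. We have also not determined whether (5.1) can be dropped for $\theta>1/2$.

For computations, Theorem 7.2 suggests a simple safeguard. Once the discrepancy principle is met, solve the linearized problem again from the initial guess. With $\tau\ge2$, one such solve secures the optimal order for $\kappa\le1$ under (2.1) alone, and under (1.7) each further solve doubles the attainable value of $1+\kappa$. All results still rest on a cone condition, so they do not cover problems for which (2.1) fails.

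## Appendix A. Proof of Lemma 3.1

Fix $1\le i\le m$ and $\vartheta\in[0,1]$. Put $s=(1-\vartheta)s_{i-1}+\vartheta s_i$ and $r=b-Ts$. By (3.2),
$$s=\sum_{j<i}c_jT^*r_j,\qquad c_j=(1-\vartheta)c_{i-1,j}+\vartheta c_{ij}\ge\vartheta c_{ij}\ge0.$$
For $j<i$, (3.1) gives $\langle r_j,b\rangle=\|r_j\|^2$ and $\langle r_j,r\rangle\ge(1-\vartheta)\|r_{i-1}\|^2\ge(1-\vartheta)\varepsilon^2$. Since $T(2z-s)=b+r-2(b-Tz)$, we obtain
$$\begin{aligned}\|z\|^2-\|z-s\|^2&=\sum_{j<i}c_j\big\langle r_j,\ b+r-2(b-Tz)\big\rangle\\&\ge\sum_{j<i}c_j\Big[(\|r_j\|-\varepsilon/\tau)^2+(1-\vartheta-\tau^{-2})\,\varepsilon^2\Big].\end{aligned}\tag{A.1}$$

Choose first $\vartheta=\vartheta_0:=1-\tau^{-2}$. Each bracket is then at least $(1-\tau^{-1})^2\varepsilon^2$. For $i=m$ we get $\vartheta_0(1-\tau^{-1})^2\varepsilon^2t\le\|z\|^2$, which is the bound on $t$. For every $i$ we also get $\|z-s\|\le\|z\|$.

Choosing $\vartheta=0$ in (A.1) gives $\|z-s_{i-1}\|\le\|z\|$. For $s$ belonging to $\vartheta_0$ we have
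$$\vartheta_0(z-s_i)=(z-s)-(1-\vartheta_0)(z-s_{i-1}).$$
Hence $\|z-s_i\|\le2\|z\|/\vartheta_0\le K_\tau\|z\|$.

Finally, let $\tau\ge2$ and $\vartheta=1$. The bracket in (A.1) equals $\|r_j\|(\|r_j\|-2\varepsilon/\tau)\ge0$, so $\|z-s_i\|\le\|z\|$. ∎

## Appendix B. Proof of Lemma 7.1

Write $T=F'(z)$, $Q=Q_\lambda$, and $\zeta=\|x^+-z\|<\rho$. We have $\|Qe_0\|\le M\,\||A|^\kappa Q\|$. Since $\|F(z)-y\|\le(R+1)\delta$, (2.6) gives
$$\|AQ\|\le C(\lambda+\delta).\tag{B.1}$$
For $\kappa\le1$ the interpolation inequality yields $\||A|^\kappa Q\|\le\|AQ\|^\kappa$, and the claim follows.

Let $\kappa>1$ and assume (1.7). By (2.7) and (B.1),
$$\|(A-T)Q\|\le C(\zeta\lambda+\delta).\tag{B.2}$$
For $i\ge1$ put $\lambda_i=2^i\lambda$, $\Pi_i=P_{2\lambda_i}-P_{\lambda_i}$, and $Z_i=\Pi_iQ$. Following the idea of Davis and Kahan [2], we use the equation
$$A^*AZ_i-Z_iT^*T=\Pi_iA^*(A-T)Q+\Pi_i(A-T)^*TQ.$$
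The left-hand side has norm at least $(\lambda_i^2-\lambda^2)\|Z_i\|\ge\frac34\lambda_i^2\|Z_i\|$.

On the right we use (B.2) and the bounds $\|\Pi_iA^*\|\le2\lambda_i$ and $\|TQ\|\le\lambda\le\lambda_i$. By (2.7) we also have $\|(A-T)\Pi_i\|\le C(\zeta\lambda_i+\delta)$. So the right-hand side has norm at most $C\lambda_i(\zeta\lambda+\delta)$, and therefore
$$\|Z_i\|\le C(\zeta\lambda+\delta)/\lambda_i.$$
As $I=P_{2\lambda}+\sum_{i\ge1}\Pi_i$ and $\Pi_i=0$ for $\lambda_i\ge\|A\|$, we conclude that
$$\||A|^\kappa Q\|\le(2\lambda)^\kappa+\sum_{\lambda_i<\|A\|}(2\lambda_i)^\kappa\|Z_i\|\le(2\lambda)^\kappa+C(\zeta\lambda+\delta)\sum_{\lambda_i<\|A\|}\lambda_i^{\kappa-1}.$$
The last sum is at most $\|A\|^{\kappa-1}/(1-2^{1-\kappa})$. ∎
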